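# Concave Constraints with No Differentiable Concave Constraint at Bounded Distance

Claude

*Autonomous unpublished manuscript*

1.1 Hurwicz [5] proved that a continuous concave program with a maximizer and a strictly feasible point has a non-negative Lagrangean saddle-point, whether or not its data are differentiable. Slater [9] had treated finitely many inequalities on a non-negative orthant. In [5] the domain is any convex set, and the constraint $g(x)\geqq 0$ refers to any convex cone with interior points in a normed space. We show that these two extensions together admit a kind of non-differentiability that no small change of the constraint can remove.

1.2 There is little room to improve the existence statement of [5]. The examples given there show that strict feasibility cannot be dropped, and normability was removed by Hurwicz and Uzawa [6]. One may instead ask for a stronger conclusion: that differentiability is no real restriction, because every concave constraint $g$ is a uniform limit of differentiable concave constraints $\tilde g$ with values in the same space.

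Uniform distance is the natural measure here. If $\|g-\tilde g\|\le\varepsilon$ everywhere, the two Lagrangeans differ by at most $\varepsilon\|z^*\|$ at every point, for every objective, and (58)–(59) of [5] supply a bound for the multiplier $z^*$. A saddle-point found from Kuhn–Tucker equations [7] for $\tilde g$ would then be an approximate saddle-point for $g$ over the whole domain. We determine the finite-dimensional closed pointed cones for which this reduction is always possible.

1.3 Let $P$ be a convex cone in a linear space $Z$. A map $g$ into $Z$ is *concave* if
$$g(\theta w+(1-\theta)w')-\theta g(w)-(1-\theta)g(w')\in P\qquad(0<\theta<1),$$
and $G$ is *convex* if $-G$ is concave. We call $P$ an *orthant* if it is generated by a basis of $Z$.

For orthants the answer follows from a theorem of Azagra ([1], Theorem 1): every real convex function on an open convex subset of $\mathbb R^n$ is a uniform limit of real-analytic convex functions. No growth condition is needed. Greene and Wu [3] had earlier treated strongly convex functions.

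The closest negative results known to us concern other problems. Smith [10] found convex functions on flat manifolds that cannot be smoothed. Obstructions in $\mathbb R^n$ appear when the error must tend to zero at infinity [1]; see also [2] for one-sided approximation of convex hypersurfaces.

Already for $2\times2$ symmetric matrices, ordered by the positive semidefinite cone, Azagra's theorem fails. We verify in 3.8 that
$$G(x,y)=\begin{pmatrix}|x|+x^2& |x|y\\ |x|y& y^2+\tfrac12(|x|+y^2)^2\end{pmatrix}\tag{1}$$
is convex on $\mathbb R^2$, and that no differentiable convex map lies at bounded distance from it.

1.4 Example (1) uses the curvature of the cone. Our main result is that on $\mathbb R^n$, $n\ge3$, the same failure occurs for *every* finite-dimensional closed pointed cone with interior that is not an orthant. For instance, there are real convex functions on $\mathbb R^3$ with $f_1+f_2=f_3+f_4$ such that no four differentiable convex functions at bounded distance from them satisfy this identity.

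The cause is a rigidity property: one linear combination of the components of $g$ cannot be changed at all, except by a constant. The result is sharp in the size of the permitted error and, in four variables, in the growth of $g$. It also requires a domain that contains a line. We leave open which cones fail in exactly two variables.

**2.** Throughout we assume the following.

(A) $Z$ is a finite-dimensional normed space.

(B) $P$ is a closed convex cone in $Z$ that has interior points and contains no line.

The symbols $o(|w|)$ and $O(|w|)$ refer to $|w|\to\infty$, where $|\cdot|$ is the Euclidean norm.

<u>Theorem 1.</u> For each $n\ge3$ the following are equivalent.

(i) $P$ is an orthant.

(ii) Every concave $g:\mathbb R^n\to Z$ is a uniform limit of real-analytic concave maps.

(iii) For every concave $g:\mathbb R^n\to Z$ there is a differentiable concave $\tilde g:\mathbb R^n\to Z$ with $\tilde g-g=o(|w|)$.

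<u>Theorem 2.</u> Suppose $P$ is not an orthant. Then there is a linear functional $b$ on $Z$ with the following property. For every non-negative convex function $k$ on $\mathbb R^d$, $d\geq1$, there is a concave $g:\mathbb R^d\times\mathbb R\times\mathbb R\to Z$ such that every concave $\tilde g$ with $\tilde g-g=o(|w|)$ satisfies
$$b[\tilde g(x,y,u)]=y\,k(x)+\text{constant}.\tag{2}$$
If $k$ is of class $C^r$, $1\le r\le\infty$, then $g$ may be taken of class $C^r$.

In particular there are $C^r$ concave maps on $\mathbb R^3$ with no $C^{r+1}$ concave map at bounded distance, and $C^\infty$ ones with no analytic one at bounded distance.

<u>Corollary.</u> In Theorem 2, let $z^*$ be strictly positive on $P\setminus\{0\}$. There is a $c>0$ such that, for every such $\tilde g$ and every real concave $f$, the Lagrangean $\phi=f+z^*[\tilde g]$ satisfies
$$2\phi(x,y,u)-\phi(x+\xi,y,u)-\phi(x-\xi,y,u)\ \ge\ c|y|\,[k(x+\xi)+k(x-\xi)-2k(x)].$$

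Thus, where $y\ne0$, every kink of $k$ is present in all these Lagrangeans. The kinks may form a dense set.

<u>Theorem 3.</u> Suppose $P$ is not an orthant, and let $\Lambda:[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There is a concave $g:\mathbb R^4\to Z$ with $\|g(w)\|=O(|w|\Lambda(|w|))$ such that no differentiable concave map lies at bounded distance from $g$.

The next theorem shows that neither the error $o(|w|)$ in Theorem 1 nor the growth in Theorem 3 can be improved.

<u>Theorem 4.</u> Let $X\subseteq\mathbb R^n$ be open and convex, let $g:X\to Z$ be concave, and let $\varepsilon>0$. There is a concave $\tilde g$ of class $C^\infty$ with $\|\tilde g(w)-g(w)\|\le\varepsilon(1+|w|)$ on $X$. The bound can be replaced by $\varepsilon$ in each of these cases:

(a) $X$ contains no line;

(b) $X=\mathbb R^n$ and $\|g(w)\|=O(|w|)$;

(c) $X=\mathbb R$.

**3. Proof of Theorems 1 and 2.**

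(In the proofs we work with convex maps $G=-g$. We write $\Delta F(v;\eta)=F(v+\eta)+F(v-\eta)-2F(v)$. Convex maps on open sets are locally Lipschitz, because the functionals that are non-negative on $P$ span $Z^*$.)

A real convex function on a line which is $o(|u|)$ is constant. This restricts the perturbations of a convex map along lines on which it is affine. Such lines are scarce, since a convex map that is affine on one line is affine on all parallel lines. We therefore introduce an extra variable $u$, and make $G$ nearly affine, modulo one direction, on a different long segment in each of a sequence of slices $u=u_N$. One component of any perturbation will be the same in all slices, so it must obey all the resulting restrictions at once.

3.1 For $a\in P$ put
$$L(a)=\{z:\ a\pm tz\in P\text{ for some }t>0\}.$$
This is a linear subspace containing $a$, and
$$z,z'\in P,\quad z+z'\in L(a)\quad\text{imply}\quad z\in L(a).\tag{3}$$
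[For small $t>0$ we have $a-tz=a-t(z+z')+tz'\in P$.]

A non-zero $p\in P$ is *exposed* if some functional $\ell$ is non-negative on $P$ and vanishes there exactly on the ray of $p$.

<u>Lemma 1.</u> If $P$ is not an orthant, there are $a\in P$, an exposed $p\notin L(a)$, $q\in Z$ and $b\in Z^*$ such that
$$a+p\pm q\in P,\qquad b=0\text{ on }L(a),\qquad b(p)=0,\qquad b(q)=1.\tag{4}$$

<u>Proof.</u> By Straszewicz's theorem ([8], Corollary 18.7.1), a closed convex cone containing no line is the closure of the convex cone generated by its exposed rays. These rays therefore span $Z$. They are not linearly independent, since $P$ is not an orthant.

Choose a minimal dependent set of generators of distinct exposed rays. After positive rescaling, the dependence reads
$$p_1+\dots+p_r=p'_1+\dots+p'_s.$$
Both sides are non-empty, since $P$ contains no line. Also $s\ge2$, since exposed rays are extreme. By minimality, $p_1,\dots,p_r,p'_1$ are independent.

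Put $a_j=p_1+\dots+p_j$ and $V_j=\operatorname{span}(p_1,\dots,p_j)$. By (3), $V_j\subseteq L(a_j)$. Equality holds for $j=0$. It fails for $j=r$, because $p'_1\in L(a_r)$. Take the least $j$ for which it fails, and set $a=a_{j-1}$, $p=p_j$. Then $L(a)=V_{j-1}$ does not contain $p$. Let $q$ be a small non-zero multiple of a vector in $L(a_j)\setminus V_j$, and choose $b$ vanishing on $V_j$ with $b(q)=1$. ∎

3.2 <u>Lemma 2.</u> Let $a\in P$, and let $\gamma:\mathbb R\to Z$ be affine modulo $L(a)$. If $\gamma+\delta$ is convex and $\delta(u)=o(|u|)$, then $\delta$ is constant modulo $L(a)$.

<u>Proof.</u> Let $Q$ be the image of $P$ in $Z/L(a)$. It need not be closed, but $Q\cap(-Q)=\{0\}$ by (3). The image $\bar\delta(u)$ of $\delta(u)-\delta(0)$ is convex with respect to $Q$.

Let $V$ be the span of the values of $\bar\delta$, and suppose $V\ne\{0\}$. The convex cone $Q\cap V$ is not all of $V$, so some non-zero functional on $V$ is non-negative on it. The composition of this functional with $\bar\delta$ is convex, is $o(|u|)$, and vanishes at $0$. Hence it vanishes identically, which contradicts the definition of $V$. ∎

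3.3 Fix $a,p,q,b$ as in Lemma 1. Following [11], call a real function $C$ a *control* of a real function $B$ if both $C+B$ and $C-B$ are convex. If $A$ and $C$ are controls of $B$, then
$$G=Bq+Ap+Ca\tag{5}$$
is convex. [Let $\beta,\alpha,\kappa$ be the Jensen differences of $B,A,C$ for the same points and weight. Then $\alpha,\kappa\ge|\beta|$, so
$$\beta q+\alpha p+\kappa a=|\beta|(a+p\pm q)+(\alpha-|\beta|)p+(\kappa-|\beta|)a\in P.]$$

We use the smooth maximum of [1], Lemma 1:
$$\mu(s,t)=\tfrac12\,[s+t+\vartheta(s-t)],$$
where $\vartheta$ is even, convex, of class $C^\infty$, and equal to $|t|$ for $|t|\ge1$. The function $\mu$ is convex and non-decreasing in each variable, and equals $\max(s,t)$ when $|s-t|\ge1$. It satisfies
$$s\le\mu(s,t)\le\max(s,t+2).\tag{6}$$
Since $\mu(C,C')\pm B=\mu(C\pm B,C'\pm B)$, the smooth maximum of two controls of $B$ is again a control.

Call a compact segment $S$ *flat* for $B$ if $B$ is affine on $S$ and, on some open convex neighborhood of $S$, has a control $C_0$ with $|C_0|\le1$ on $S$. The next lemma is a patching argument of the kind used by Hartman [4].

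<u>Lemma 3.</u> Let $A$ be a control of $B$ on $\mathbb R^n$, and let $S$ be flat for $B$. Then $B$ has a control $C$ on $\mathbb R^n$ such that $|C|\le1$ on $S$ and $C(v)\le A(v)+M(1+|v|)$ for some $M$.

<u>Proof.</u> Write $\sigma(v)$ for the distance from $v$ to $S$. Choose $\epsilon>0$ so that $C_0$ is defined on a neighborhood of $\{\sigma\le\epsilon\}$. Mollify $\max(\sigma-\epsilon/4,0)$ with an even kernel of radius $\epsilon/8$. The result $\rho$ is smooth, convex and Lipschitz. It vanishes on $S$ and is at least $\epsilon/4$ where $\sigma\ge\epsilon/2$.

Put $A'=A+K\rho-K'$. Choose $K'$ so that $A'\le C_0-1$ on $S$. Then choose $K>0$ so that $A'\ge C_0+1$ where $\epsilon/2\le\sigma\le\epsilon$. Define $C=\mu(C_0,A')$ where $\sigma<\epsilon$, and $C=A'$ where $\sigma>\epsilon/2$. The definitions agree on the overlap, and convexity is a local property. ∎

3.4 We now assemble countably many controls into one, by successive smooth maxima as in [1].

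<u>Lemma 4.</u> Let $A$ be a control of $B$ on $\mathbb R^n$, and let $S_1,S_2,\dots$ be flat for $B$. Then the function $(v,u)\mapsto B(v)$ has a control $C$ on $\mathbb R^{n+1}$, and there are numbers $u_N,c_N$, such that
$$|C(v,u_N)-c_N|\le1\qquad(v\in S_N).\tag{7}$$
We may require either one of the following:

(I) $u_N=4^N$ for all $N$;

(II) $A(v)\le C(w)\le A(v)+|w|\Lambda(|w|)$ for all $w=(v,u)$, where $\Lambda$ is given as in Theorem 3.

<u>Proof.</u>

a. Let $C_N$ and $M_N$ be given by Lemma 3 for $S_N$. Define
$$E_0=A,\qquad H_N(v,u)=C_N(v)+m_N(u-u_N/2),\qquad E_N=\mu(E_{N-1},H_N).$$
All of these are controls of $B$. Put $u_0=1$. We shall choose $m_N>0$ and $u_N\ge4u_{N-1}$ successively so that
$$H_N\ge E_{N-1}+1\quad\text{on }S_N\times\{u_N\},\tag{8}$$
$$H_N\le E_{N-1}-1\quad\text{on }\{|w|\le N\}\cup\bigcup_{i<N}S_i\times\{u_i\}.\tag{9}$$
By (9), the sequence $E_N$ is then eventually constant on each bounded set, so its limit $C$ is a control. By (8) and (9), $C=H_N$ on $S_N\times\{u_N\}$. This gives (7).

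b. On the compact set in (9) we have $u\le u_N/4$. Hence, with $u_N=4^N$, both (8) and (9) hold once $m_N$ is large. This proves (I).

c. For (II), take $m_N=4^N$ and let $u_N$ be large. Then (9) holds as before. On $S_N\times\{u_N\}$, (6) gives $E_{N-1}\le\text{const}+4^{N-1}u_N$, whereas $H_N=C_N+2\cdot4^{N-1}u_N$. Thus (8) holds too. Finally,
$$H_N+2\le A+(M_N+4^N)|w|+M_N+2-4^Nu_N/2.$$
Since $\Lambda\to\infty$, for large $u_N$ the right side is at most $A+|w|\Lambda(|w|)$ for all $w$. Now (II) follows from (6) by induction. ∎

If $A$ and the local controls $C_0$ are of class $C^r$, the construction gives $C$ of class $C^r$.

3.5 Write the segments as
$$S_N=\{v_N+t\eta_N:\ |t|\le T_N\},\qquad T_N\ge1,$$
and define $G$ on $\mathbb R^{n+1}$ by (5), with $C$ from Lemma 4.

<u>Lemma 5.</u> Let $\tilde G=G+D$ be convex, with $D=o(|w|)$. Then, modulo $L(a)$, $\tilde G(v,u)$ does not depend on $u$. In particular $\tilde B(v)=b[\tilde G(v,u)]$ is well defined.

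Put $z_N=\Delta\tilde G((v_N,u_N);(\eta_N,0))$. Suppose that, along some infinite set of indices,
$$T_N\to\infty,\qquad \sup_{S_N\times\{u_N\}}\|D\|=o(T_N),\qquad z_N\text{ is bounded modulo }L(a).\tag{10}$$
Then $\Delta\tilde B(v_N;\eta_N)\to0$ along these indices.

<u>Proof.</u> The first assertion is Lemma 2, since $G(v,\cdot)$ is constant modulo $L(a)$.

Let $\ell$ expose $p$, and consider the real convex function
$$\psi_N(t)=\ell[\tilde G(v_N+t\eta_N,u_N)].$$
We have $\ell(p)=0$, and $B$ is affine on $S_N$. By (7) and (10), $\psi_N$ therefore differs from an affine function by $o(T_N)$ on $[-T_N,T_N]$. The function $t\mapsto\Delta\psi_N(0;t)$ is convex and vanishes at $0$. Hence
$$0\le\ell(z_N)=\Delta\psi_N(0;1)\le\Delta\psi_N(0;T_N)/T_N\to0.$$

The vectors $z_N$ lie in $P$, and they are bounded. [Otherwise a subsequence of $z_N/\|z_N\|$ would converge to a unit vector of $P\cap L(a)$ annihilated by $\ell$. This would put $p$ in $L(a)$.] Every limit point of $z_N$ lies on the ray of $p$, where $b$ vanishes. Thus $\Delta\tilde B(v_N;\eta_N)=b(z_N)\to0$. ∎

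3.6 <u>Proof of Theorem 2.</u>

a. Let $v=(x,y)$ and $B(v)=yk(x)$. A control of $B$ is
$$A(x,y)=k(x)^2+\sqrt{1+y^2}\,k(x)+y^2.\tag{11}$$
Indeed, the functions $s_\pm=\tfrac12(\sqrt{1+y^2}\pm y)$ are positive and convex, and
$$A\pm B=(k+s_\pm)^2+s_\mp^2-\tfrac12.$$

b. Let $U\subset\mathbb R^d$ be bounded, open and convex, and let $K$ be a Lipschitz constant of $k$ on $U$. For $\tau,\lambda>0$ and $x_0\in\mathbb R^d$, the function
$$C_0(x,y)=\tau k(x)+\lambda K^2|x-x_0|^2+y^2/\lambda\tag{12}$$
is a control of $B$ on $U\times(-\tau,\tau)$. To see this, note that the second difference of $C_0\pm B$ with step $(\xi,\zeta)$ equals
$$(\tau\pm y)\Delta k(x;\xi)\pm\zeta[k(x+\xi)-k(x-\xi)]+2\lambda K^2|\xi|^2+2\zeta^2/\lambda.$$
The first term is non-negative, the second is at least $-2K|\xi||\zeta|$, and the last two sum to at least $4K|\xi||\zeta|$.

Every segment parallel to the $y$-axis is consequently flat. If it lies in $\{x_0\}\times[-T,T]$, take $\tau=T+1$ and $\lambda=T^2$ in (12), and subtract $\tau k(x_0)$. Every segment in $\{y=0\}$ is also flat: take $\tau$ and $\lambda$ small.

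c. Consider the pairs $(v,\eta)$ with rational coordinates and $\eta\ne0$ for which the line $v+\mathbb R\eta$ is parallel to the $y$-axis or lies in $\{y=0\}$. List them as $(v_N,\eta_N)$, each one infinitely often. Take $T_N=4^N$, apply Lemma 4 (I), and define $G$ by (5). Then $b[G]=B$, and $G$ is of class $C^r$ whenever $k$ is.

d. Let $\tilde G=G+D$ be convex, with $D=o(|w|)$. Fix one pair $(v,\eta)$, and let $N$ run through its indices. The set $S_N\times\{u_N\}$ lies in a ball of radius $O(4^N)$ about the origin, so $D=o(T_N)$ there. By the first part of Lemma 5, the class of $z_N$ modulo $L(a)$ does not depend on $N$. Thus (10) holds, and $\Delta\tilde B(v;\eta)=0$.

By continuity, $\tilde B$ is affine on every line parallel to the $y$-axis and on every line in $\{y=0\}$. So is $\tilde B-B$, and since this difference is $o(|v|)$, it is constant on each such line. These lines connect any two points. Hence $\tilde B-B$ is constant. Replacing $G$ by $-G$ and $b$ by $-b$ gives (2). ∎

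3.7 <u>Proof of Theorem 1 and of the Corollary.</u> Azagra's theorem, applied to each coordinate, shows that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, take $d=n-2$ and $k(x)=|x|$ in Theorem 2. By (2), no $\tilde g$ as in (iii) is differentiable at $(0,1,0)$.

For the Corollary, compactness gives $c>0$ with $z^*(z)\ge c|b(z)|$ for all $z\in P$. Apply this to $z=-\Delta\tilde g((x,y,u);(\xi,0,0))$, and use (2) and the concavity of $f$. ∎

3.8 <u>The example (1).</u> The quadratic form of (1) at a vector $(\alpha,\beta)$ is
$$\alpha^2|x|+(\alpha|x|+\beta y)^2+\tfrac12\beta^2(|x|+y^2)^2.$$
It is even in $x$ and convex on $\{x\ge0\}$. Its right derivative in $x$ at $x=0$ is $(\alpha+\beta y)^2\ge0$. It is therefore convex on the plane, and so $G$ is convex.

Take $a=\operatorname{diag}(0,1)$, for which $L(a)=\mathbb Ra$. For fixed $x$, the map $G(x,\cdot)$ is affine modulo $L(a)$. By Lemma 2, any convex map within $o(|w|)$ of $G$ has off-diagonal entry $|x|y+\delta(x)$ for some function $\delta$. The values of this entry at $y=1$ and at $y=0$ differ by $|x|$, so the map is not differentiable.

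**4. Proof of Theorem 3.**

The function $y|x|$ grows too fast for our purpose. We let larger and larger pieces of it appear very far out along a new axis.

4.1 Let $A_0$ be the function (11) for $k(x)=|x|$, $x\in\mathbb R$, and put $\varphi^\pm=A_0\pm y|x|$. For $j\ge3$, let $\varphi_j^\pm$ be the supremum of the affine functions supporting $\varphi^\pm$ at points of the disc $|(x,y)|\le j$. These functions are convex, have a Lipschitz constant $K_j$, and vanish at the origin. They are at most $\varphi^\pm$, with equality on that disc.

Choose $t_4\ge1$ and $t_{j+1}\ge t_j+2$, so large that
$$(K_j+j)R-(t_j-1)\le R\Lambda(R)\qquad(R\ge0,\ j\ge4).\tag{13}$$
Define
$$\lambda_3=0,\qquad\lambda_j(t)=\sum_{i=4}^j(t-t_i+1),\qquad\lambda=\max_{j\ge3}\lambda_j,$$
$$F^\pm(x,y,t)=\sup_{j\ge3}\,[\varphi_j^\pm(x,y)+\lambda_j(t)].$$
The functions $F^\pm$ are convex. By (13), with $v=(x,y,t)$,
$$-K_3|v|\le F^\pm(v)\le\max(K_3,\Lambda(|v|))\,|v|.$$

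Put $A=\tfrac12(F^++F^-)$ and $B=\tfrac12(F^+-F^-)$. Then $A$ is a control of $B$, and both are $O(|v|\Lambda(|v|))$. Since $\lambda_j=\lambda$ on $[t_j-1,t_j+1]$, we have
$$B=y|x|,\qquad A=A_0(x,y)+\lambda(t)\tag{14}$$
on each set $\{|(x,y)|\le j,\ |t-t_j|\le1\}$, $j\ge4$. The same formulas hold on the whole cylinder $\{|(x,y)|\le3\}$, where every $\varphi_j^\pm$ equals $\varphi^\pm$.

4.2 We use two countable families of segments, arranged in a single sequence.

The first family has rational centers $v$ with $|(x,y)|<3$ and non-zero rational steps $\eta$ parallel to the $t$-axis. Each pair is repeated with $T$ tending to infinity. These segments are flat: by (14), $A_0(x,y)$ minus a constant serves as the local control.

The second family has
$$v=(x,i,t_j),\qquad\eta=(0,1,0),\qquad T=j/2,$$
where $x$ is rational, $|x|\le1$, $i$ is an integer, and $j\ge2|i|+4$. These segments are flat by (14) and 3.6 b.

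Apply Lemma 4 (II), and define $G$ on $\mathbb R^4$ by (5). It has the required growth.

4.3 Let $\tilde G$ be convex and at bounded distance from $G$. Then $\delta=\tilde B-B$ is bounded. Applying Lemma 5 to the first family, as in 3.6 d, we find that $\delta$ does not depend on $t$ when $|(x,y)|<3$.

Now fix $x$ and $i$ in the second family, and let $j\to\infty$. By (14), the second difference of $G$ at the center does not depend on $j$ modulo $L(a)$. Hence (10) holds, and
$$\delta(x,i+1,t_j)+\delta(x,i-1,t_j)-2\delta(x,i,t_j)\to0.$$
Summing these relations, we obtain for every positive integer $I$
$$\delta(x,I,t_j)-\delta(x,0,t_j)\to I\,[\delta(x,1,0)-\delta(x,0,0)].$$
The left side is bounded independently of $I$ and $j$, so the bracket vanishes. By continuity,
$$\tilde B(x,1,0)-\tilde B(x,0,0)=|x|\qquad(|x|\le1).$$
Thus $\tilde G$ is not differentiable. ∎

**5. Proof of Theorem 4.**

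5.1 As in [3], a margin of strong convexity is used to absorb the error of a smoothing. Choose $e\in Z$ so that the closed unit ball about $e$ lies in $P$. Let $h\ge0$ be a smooth function on $X$ with positive definite Hessian, and let $\delta>0$.

Take a smooth probability density $\omega$ supported in the unit ball, and put
$$H(w,r)=\int G(w+r\xi)\,\omega(\xi)\,d\xi,\qquad0<r<\operatorname{dist}(w,\partial X).$$
This map is smooth and jointly convex in $(w,r)$. If $G$ has Lipschitz constant $K$ near the ball of radius $r$ about $w$, then $\|\partial_rH\|\le K$ and $\|H(w,r)-G(w)\|\le Kr$.

There is a smooth positive function $r(w)$ such that $r$ and the norm of its Hessian $r''$ lie below any prescribed positive continuous function on $X$. [Take $r=\sum\epsilon_i\chi_i$, where $\chi_i$ is a locally finite smooth partition of unity with compact supports and the $\epsilon_i>0$ are small enough.] We may therefore arrange that $H(w,r(w))$ is defined and within $\delta$ of $G(w)$, and that
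$$\|\partial_rH\|\,|r''[\eta,\eta]|\le\delta\,h''[\eta,\eta]\qquad\text{for all }\eta.$$

Put $\tilde G(w)=H(w,r(w))+\delta h(w)e$. Its second derivative in the direction $\eta$ is
$$H''[(\eta,r'\eta),(\eta,r'\eta)]+\big(r''[\eta,\eta]\,\partial_rH+\delta\,h''[\eta,\eta]\,e\big).$$
Both summands lie in $P$. So $\tilde G$ is smooth and convex, and
$$\|\tilde G-G\|\le\delta(1+\|e\|h).$$
Taking $h=\sqrt{1+|w|^2}$ and $\delta$ small proves the first assertion.

5.2 In case (a), the linear functionals bounded below on $X$ span the dual space. [Otherwise $X$, which is an intersection of open half-spaces, would contain a line.] Choose a basis $\ell_1,\dots,\ell_n$ among them, and apply 5.1 with the bounded function $h=\sum_i\exp(-\ell_i)$.

In case (b), $z^*[G]$ is a real convex function of linear growth for each $z^*$ non-negative on $P$. Hence $G$ is Lipschitz, and $H(\cdot,r)$ with a small constant $r$ is the required approximation.

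In case (c), interpolate $G$ linearly on a sufficiently fine locally finite mesh. Near a mesh point $w_i$ the interpolant is an affine map plus $|w-w_i|\,p_i$, with $p_i\in P$. Replace $|w-w_i|$ there by $\epsilon_i\vartheta((w-w_i)/\epsilon_i)$, with $\epsilon_i$ small. The resulting map is smooth, convex, and within $\varepsilon$ of $G$. ∎
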